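\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LW}{\mathrm{LW}}
\newcommand{\Spend}{\mathrm{Spend}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bB}{\bar B}

\title{Efficiency of Deterministic and Randomized Auctions\\ in Auto-bidding with Hard Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the price of anarchy (PoA) for $n$ value-maximizing auto-bidders with return-on-spend constraints and \emph{hard} budgets, which must hold with probability one. Queries are sold separately, only the winner pays, and the benchmark is the liquid welfare of the best randomized allocation. Liaw, Mehta and Zhu proved that the first-price auction (FPA) has PoA $n$, that no deterministic auction does better, and that the PoA falls to $2$ when no value exceeds the bidder's budget.

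We strengthen this result in two ways. Suppose that every value is at most $\lambda\in[1,\infty]$ times the bidder's budget. First, the PoA of FPA with deterministic tie-breaking is exactly $\min\{n,1+\lambda\}$, and this is optimal among deterministic auctions. Second, we determine the optimal PoA of randomized auctions up to an additive constant: it lies between $\rho$ and $\rho+7$, where $\rho=n\ell/(n+\ell^2)$ and $\ell=\min\{\lambda,\sqrt n\}$. In particular, with no assumption on values, randomization improves $n$ to $\sqrt n/2+O(1)$ without ever exceeding a budget. The lower bounds assume only that the auction has an equilibrium when identical bidders compete for one query. The upper bounds $1+\lambda$ and $\rho+7$ also hold for coarse correlated equilibria.
\end{abstract}

\section{Introduction}

In auto-bidding, an advertiser gives an objective and some constraints to an agent that bids on its behalf. In the standard model the agent maximizes the value of the queries it wins. Its spend may exceed neither that value, which is the return-on-spend (ROS) constraint, nor a budget. An auction is judged by its price of anarchy (PoA), the largest possible ratio of the optimal liquid welfare to the liquid welfare at an equilibrium.

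The main theorem of Liaw, Mehta and Zhu~\cite{LMZ} concerns the first-price auction (FPA). With $n$ bidders its PoA is $n$, which is optimal among deterministic auctions. If no query is worth more to a bidder than that bidder's budget, the PoA is $2$. They also give a family of randomized auctions whose PoA bound tends to $2$ with no assumption on values.

That last improvement comes with a weaker promise to advertisers. At an equilibrium of a deterministic auction, nobody pays more than their budget. In the randomized auctions of~\cite{LMZ}, only the \emph{expected} payment is bounded, and the realized payment can be far larger. They leave ex post budgets, which we call hard budgets, as an open direction. We address three questions.
\begin{itemize}
\item How does the PoA of FPA pass from $2$ to $n$ as values grow relative to budgets?
\item Does FPA remain optimal between these extremes?
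\item Can a randomized auction beat $n$ while keeping budgets hard, and by how much?
\end{itemize}

\subsection{Our contributions}

Call an instance \emph{$\lambda$-bounded}, for $\lambda\in[1,\infty]$, if each bidder's value for each query is at most $\lambda$ times their budget. Throughout the paper we write
\begin{equation}\label{eq:rho}
\ell=\min\{\lambda,\sqrt n\}\qquad\text{and}\qquad \rho=\frac{\ell}{1+\ell^2/n}.
\end{equation}
As in~\cite{LMZ}, an auction is run separately on each query and charges only the winner. Our lower bounds apply to all \emph{admissible} auctions, meaning those that have an equilibrium when identical bidders compete for one query. This condition excludes auctions whose PoA is vacuous. We do not assume monotonicity, anonymity or a particular pricing rule. Table~\ref{tab:results} summarizes the results.

We begin with deterministic auctions, for which our model is exactly that of~\cite{LMZ}. FPA has PoA exactly $\min\{n,1+\lambda\}$, and no admissible deterministic auction does better (Corollary~\ref{cor:exact}). The two bounds of~\cite{LMZ} are the cases $\lambda=1$ and $\lambda=\infty$. The bound $1+\lambda$ also extends from pure to coarse correlated equilibria.

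Next we consider randomized auctions with hard budgets. Every admissible auction has PoA at least $\rho$ (Theorem~\ref{thm:rand-lb}). Thus the constant PoA that is possible with budgets in expectation becomes impossible when values are unrestricted. Moreover, for fixed $\lambda$ and $n\to\infty$, FPA is asymptotically optimal even among admissible randomized auctions, provided that a bidder who can win at all can be made to win with certainty (Theorem~\ref{thm:fixed}).

Finally, we give a randomized auction, depending only on $n$ and $\lambda$, with PoA at most $\rho+7$ (Theorem~\ref{thm:rand-ub}). The winner pays their bid, and the winning probabilities are piecewise linear in the normalized bids. For $\lambda=\infty$ this replaces $n$ by $\sqrt n/2+7$, and the leading constant is optimal.

\begin{table}[ht]
\centering
\caption{Optimal PoA of admissible auctions with hard budgets}\label{tab:results}
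\smallskip
\begin{tabular}{lcccc}
\toprule
&\multicolumn{2}{c}{$\lambda$-bounded instances}&\multicolumn{2}{c}{All instances}\\
\cmidrule(lr){2-3}\cmidrule(lr){4-5}
&LB&UB&LB&UB\\
\midrule
Deterministic&$\min\{n,1+\lambda\}$&$\min\{n,1+\lambda\}$&$n$&$n$\\
&(Thm~\ref{thm:det-lb})&(Thm~\ref{thm:fpa})&\cite{LMZ}&\cite{LMZ}\\[.5em]
Randomized&$\rho$&$\rho+7$&$\sqrt n/2$&$\sqrt n/2+7$\\
&(Thm~\ref{thm:rand-lb})&(Thm~\ref{thm:rand-ub})&(Thm~\ref{thm:rand-lb})&(Thm~\ref{thm:rand-ub})\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related works}

Liquid welfare is due to Dobzinski and Paes Leme~\cite{DL}, and the auto-bidding model to Aggarwal et al.~\cite{ABM}. Without budgets, FPA has PoA $2$~\cite{LMP,Deng}. Randomization improves on this for two bidders but, under natural assumptions on the auction, not as $n\to\infty$~\cite{Mehta,LMP}. The closest work to ours is~\cite{LMZ}. We follow it in setting aside the bidders whose value reaches their budget, and in bounding spend by liquid welfare. Our randomized auction is a relative of the quasi-proportional auctions of~\cite{MMN,LMZ}.

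Syrgkanis and Tardos~\cite{ST} developed the use of randomized deviations to prove bounds that extend to coarse correlated equilibria. Colini-Baldeschi et al.~\cite{CB} apply this approach to FPA with budgeted auto-bidders of several types, comparing with the best deterministic allocation. The best randomized allocation, which is our benchmark, can be $n$ times better~\cite{LMZ}. Azar et al.~\cite{Azar} bound the liquid PoA for utility maximizers when items are sold in shares. Kroll et al.~\cite{KST} recently gave further liquid welfare guarantees for auctions with budgets; we have not been able to consult their full text.

The restriction to charging only the winner is known to matter. Feng and Hartline~\cite{FH} show a linear welfare gap between winner-pays-bid and all-pay mechanisms for budgeted agents in a Bayesian model. Proportional allocation in which everyone pays has constant liquid PoA for utility maximizers~\cite{CV14,CST}.

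Two ideas in our lower bounds have precedents. Using a cheap private query to finance a blocking bid comes from the lower bounds without budgets, in particular~\cite{LMP}. Changing bidders' types while preserving an equilibrium of an arbitrary mechanism is the method of Caragiannis and Voudouris~\cite{CV18}.

\section{Preliminaries}

There is a set $A$ of $n\ge2$ bidders and a finite nonempty set $Q$ of queries. Bidder $i$ has budget $B_i>0$ and value $v_{i,j}\ge0$ for query $j$. The instance is $\lambda$-bounded if $v_{i,j}\le\lambda B_i$ for all $i,j$. We write $(x)_+=\max\{x,0\}$.

An auction maps bids $b\in\mathbb R_+^A$ to winning probabilities $\pi_i(b)$, with $\sum_i\pi_i(b)\le1$, and prices $c_i(b)\ge0$. Bidder $i$ pays $c_i(b)$ upon winning and nothing otherwise. The auction is \emph{deterministic} if every $\pi_i(b)$ is $0$ or $1$. It is run independently on each query, and $\pi_{i,j},c_{i,j}$ denote the outcome on query $j$. Bidder $i$ maximizes $V_i=\sum_j\pi_{i,j}v_{i,j}$ subject to
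\begin{align}
\sum_{j:\,\pi_{i,j}>0}c_{i,j}&\le B_i,\tag{Budget}\\
\sum_{j}\pi_{i,j}c_{i,j}&\le V_i.\tag{ROS}
\end{align}
The first constraint says that the realized payment is at most $B_i$ with probability one. For deterministic auctions it coincides with the constraint $\sum_j\pi_{i,j}c_{i,j}\le B_i$ of~\cite{LMZ}.

The liquid welfare is $\LW=\sum_i\LW(i)$, where $\LW(i)=\min\{B_i,V_i\}$. As in~\cite{LMZ}, the cap applies to expected value. Let $\OPT$ be the maximum liquid welfare over all randomized allocations, attained at $\pi^*$. After scaling down each bidder's probabilities if necessary, we may assume that
\[
\OPT(i):=\sum_j\pi^*_{i,j}v_{i,j}\le B_i\quad\text{for all }i,\qquad\text{so that}\qquad \OPT=\sum_i\OPT(i).
\]

\subsection{Basic bundles}\label{sec:basic}

A \emph{basic bundle} $(T,f,t)$ for bidder $i$ consists of all of the queries in a set $T$ and a fraction $t\in[0,1]$ of one query $f\notin T$, where
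\[
\sum_{j\in T}v_{i,j}+t\,v_{i,f}\le B_i .
\]
The vector $(\pi^*_{i,j})_j$ lies in the polytope $\{x\in[0,1]^Q:\sum_jx_jv_{i,j}\le B_i\}$. Each vertex of this polytope has at most one fractional coordinate, so it is a basic bundle. Hence a linear inequality that holds for all basic bundles also holds for $(\pi^*_{i,j})_j$.

\subsection{Equilibrium}

A bid profile is an \emph{equilibrium} if every bidder satisfies both constraints, and no bidder can obtain more value by changing their own bids while still satisfying them. The PoA of an auction on $\lambda$-bounded instances is the supremum of $\OPT/\LW$ over all such instances with $n$ bidders and all their equilibria.

Let $I_L$ be the instance with one query in which all values and budgets equal $L$. An auction is \emph{admissible} if $I_L$ has an equilibrium for every $L>0$. It is \emph{decisive} if each bidder who wins with positive probability at some bid profile also wins with probability one at some bid profile. Every deterministic auction is decisive.

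Our upper bounds concern auctions in which the winner pays their bid, and they need less than equilibrium. Call a bid vector $(d_j)_{j\in Q}$ \emph{safe} for $i$ if $d_j\le v_{i,j}$ for all $j$ and $\sum_jd_j\le B_i$. A safe vector satisfies both constraints whatever the others bid. For a random, possibly correlated, bid profile, let $V_i$ be the expected value of $i$ and define $\LW$ as above. Let $\Spend(i)$ be the expected payment of bidder $i$, and $\Spend(j)$ the expected payment on query $j$. The random profile is \emph{stable} if, for every $i$:
\begin{enumerate}
\item (Budget) holds almost surely, and $\Spend(i)\le V_i$;
\item replacing the bids of $i$ by any fixed safe vector gives $i$ expected value at most $V_i$.
\end{enumerate}
Equilibria are stable, and so are mixed and coarse correlated equilibria under the constraints in item~1. Every stable profile satisfies $\Spend(i)\le\LW(i)$, and therefore
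\begin{equation}\label{eq:spend}
\sum_{j\in Q}\Spend(j)\le\LW .
\end{equation}
We let $A_B=\{i:V_i\ge B_i\}$ and $A_{\bB}=A\setminus A_B$. Then $\OPT(i)\le\LW(i)$ for $i\in A_B$, and $\LW(i)=V_i$ for $i\in A_{\bB}$.

\section{First Price Auction}

FPA gives each query to a highest bidder and charges their bid. It is admissible, because everyone bidding $L$ is an equilibrium of $I_L$. We first prove a lower bound for deterministic auctions and then show that FPA meets it.

\begin{theorem}\label{thm:det-lb}
For every $\lambda\in[1,\infty]$, every admissible deterministic auction has PoA at least $\min\{n,1+\lambda\}$ on $\lambda$-bounded instances.
\end{theorem}

\begin{proof}
We state the construction for randomized auctions, since we will use it again in Section~\ref{sec:lb}.

\begin{lemma}\label{lem:block}
Consider an admissible, decisive auction, and let $1\le m\le\min\{\lambda,n-1\}$. Suppose that at every bid profile the $\lceil m\rceil$ smallest winning probabilities sum to at most $\sigma\le1$. Then the PoA on $\lambda$-bounded instances is at least $(1+m)/(1+\sigma m)$.
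\end{lemma}

\begin{proof}
For each bidder $i$ who can win with positive probability, fix a profile $b^i$ with $\pi_i(b^i)=1$. Let $C\ge0$ be an upper bound on the prices $c_i(b^i)$. Now choose $L>0$ and an equilibrium $b$ of $I_L$, and put $x_i=\pi_i(b)$. If $x_i>0$ then $c_i(b)\le L$. Also, no bid gives $i$ a probability above $x_i$ at a price of at most $L$.

Let $S$ consist of $\lceil m\rceil$ bidders with the smallest $x_i$, and let $D=\{i\notin S:x_i>0\}$. We build an instance with a query $q_0$ and a private query $q_i$ for each $i\in D$.
\begin{itemize}
\item Each $i\in S$ has budget $L$ and value $mL$ for $q_0$.
\item Each $i\in D$ has budget $L+C$ and value $x_iL+C$ for $q_i$.
\item All other values are $0$, and all other budgets are $L$.
\end{itemize}
This instance is $\lambda$-bounded. Let the bids be $b$ on $q_0$ and $b^i$ on $q_i$.

A bidder $i\in D$ never pays more than $L+C$, and pays at most $x_iL+C$ in expectation. Both constraints hold, and $i$ already receives all the value available to them. A bidder $i\in S$ wins no private query and satisfies both constraints. To gain value, $i$ would need a probability above $x_i$ on $q_0$, whose price exceeds the budget $L$. The remaining bidders pay nothing and value nothing. So the bids form an equilibrium.

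Let $W=\sum_{i\in D}(x_iL+C)\le L+nC$. The equilibrium has $\LW\le W+\sigma mL$. Splitting $q_0$ equally among $S$ gives each of its members value $mL/\lceil m\rceil\le L$, so $\OPT\ge W+mL$. If $\LW=0$ the PoA is infinite. Otherwise, since $\sigma\le1$,
\[
\frac{\OPT}{\LW}\ge\frac{W+mL}{W+\sigma mL}\ge\frac{L+nC+mL}{L+nC+\sigma mL}.
\]
The constant $C$ does not depend on $L$, so we may let $L\to\infty$.
\end{proof}

In a deterministic auction, at least $n-1$ bidders have winning probability zero at every profile. The theorem follows from Lemma~\ref{lem:block} with $m=\min\{\lambda,n-1\}$ and $\sigma=0$.
\end{proof}

\begin{theorem}\label{thm:fpa}
Let $1\le\lambda<\infty$. On a $\lambda$-bounded instance, every stable profile of FPA, under any tie-breaking rule, satisfies $\OPT\le(1+\lambda)\LW$. On any instance, every equilibrium of FPA with deterministic tie-breaking satisfies $\OPT\le n\cdot\LW$.
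\end{theorem}

\begin{proof}
The first assertion rests on a random deviation. Its bids on the whole queries of a basic bundle and on the fractional query move in opposite directions, which keeps it within budget.

\begin{lemma}\label{lem:fpa}
For every bidder $i$, we have $\OPT(i)\le V_i+\lambda\sum_j\pi^*_{i,j}\Spend(j)$.
\end{lemma}

\begin{proof}
Fix a basic bundle $(T,f,t)$. Draw $U$ uniformly from $[0,1]$, independently of the bid profile. Let $i$ bid $Uv_{i,j}$ on each $j\in T$, bid $(1-U)\min\{v_{i,f},B_i\}$ on $f$, and bid $0$ elsewhere. These bids sum to at most $UB_i+(1-U)B_i=B_i$. They are therefore safe for every $U$, and their expected value is at most $V_i$.

The expected highest bid on query $j$ in the original profile is $\Spend(j)$. So an independent bid that is uniform on $[0,w]$, with $w>0$, wins $j$ with probability at least $1-\Spend(j)/w$. Each $j\in T$ thus contributes expected value at least $v_{i,j}-\Spend(j)$. Since $\min\{v_{i,f},B_i\}\ge v_{i,f}/\lambda$, query $f$ contributes at least $(v_{i,f}-\lambda\Spend(f))_+$. Both bounds are trivial for a query of value zero. Using $\lambda\ge1$ and $t\in[0,1]$, we obtain
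\[
V_i\ge\sum_{j\in T}\bigl(v_{i,j}-\lambda\Spend(j)\bigr)+t\bigl(v_{i,f}-\lambda\Spend(f)\bigr).
\]
By Section~\ref{sec:basic}, this gives $V_i\ge\sum_j\pi^*_{i,j}(v_{i,j}-\lambda\Spend(j))$.
\end{proof}

Apply Lemma~\ref{lem:fpa} to the bidders in $A_{\bB}$, and use $\OPT(i)\le\LW(i)$ for those in $A_B$. Since $\sum_i\pi^*_{i,j}\le1$, Eq.~\eqref{eq:spend} gives
\[
\OPT\le\LW+\lambda\sum_j\Spend(j)\le(1+\lambda)\LW .
\]

The second assertion is due to~\cite{LMZ}, and we include the argument for completeness. Let $N(i)$ be the set of queries won by $i\in A_{\bB}$. Every $j\notin N(i)$ has $\Spend(j)\ge\min\{v_{i,j},B_i-V_i\}$. Otherwise $i$ could bid this minimum on $j$, win it, and pay at most $\min\{V_i+v_{i,j},B_i\}$ in total. Hence
\[
\sum_{j\notin N(i)}\Spend(j)\ge\min\Bigl\{\sum_{j\notin N(i)}v_{i,j},\;B_i-V_i\Bigr\}\ge\OPT(i)-\LW(i).
\]
Each query is lost by $n-1$ bidders, so $\OPT\le\LW+(n-1)\sum_j\Spend(j)\le n\cdot\LW$.
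\end{proof}

\begin{corollary}\label{cor:exact}
For all $n\ge2$ and $\lambda\in[1,\infty]$, the PoA of FPA with deterministic tie-breaking on $\lambda$-bounded instances is exactly $\min\{n,1+\lambda\}$. This is optimal among admissible deterministic auctions.
\end{corollary}

\section{Lower Bounds for Randomized Auctions}\label{sec:lb}

On a single query, a bidder with value $v$ and hard budget $B$ can accept a positive winning probability exactly when the price is at most $\min\{v,B\}$. The auction therefore cannot tell a bidder with $v=B$ from one whose value is much larger.

\begin{theorem}\label{thm:rand-lb}
For every $\lambda\in[1,\infty]$, every admissible auction has PoA at least $\rho$ on $\lambda$-bounded instances with hard budgets. In particular, its PoA on unrestricted instances is at least $\sqrt n/2$.
\end{theorem}

\begin{proof}
Take an equilibrium of $I_1$, and let $S$ consist of $\lceil\ell\rceil$ bidders with the smallest winning probabilities. These probabilities sum to some $\sigma\le\lceil\ell\rceil/n\le(\ell+1)/n$. Raise the value of each bidder in $S$ to $\ell\le\lambda$. The feasible bids of every bidder are unchanged, and every bidder still maximizes their winning probability. So the same bids remain an equilibrium, and
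\[
\LW\le\ell\sigma+(1-\sigma)\le1+\frac{(\ell-1)(\ell+1)}n\le1+\frac{\ell^2}n .
\]
Splitting the query equally among $S$ gives each member value $\ell/\lceil\ell\rceil\le1$. Thus $\OPT\ge\ell$.
\end{proof}

When $n$ is large compared with $\lambda^2$, Lemma~\ref{lem:block} gives a sharper bound, which approaches the PoA of FPA.

\begin{theorem}\label{thm:fixed}
Let $1\le\lambda\le n-1$. On $\lambda$-bounded instances with hard budgets, every admissible, decisive auction has PoA at least
\[
\frac{1+\lambda}{1+\lambda\lceil\lambda\rceil/n}.
\]
For fixed $\lambda$, this tends to $1+\lambda$ as $n\to\infty$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:block} with $m=\lambda$ and $\sigma=\lceil\lambda\rceil/n$.
\end{proof}

\paragraph{Quasi-proportional FPA.}
The auction of~\cite{LMZ} selects bidder $i$ with probability proportional to $b_i^\alpha$. With budgets in expectation, its PoA bound tends to $2$ as $\alpha\to\infty$. With hard budgets, this limit is no better than FPA. Consider one query of value $n$ to everyone, with $B_1=1+\varepsilon<2$ and all other budgets equal to $1$. It is an equilibrium for everyone to bid their budget. Its liquid welfare tends to $1+\varepsilon$ as $\alpha\to\infty$, while $\OPT\ge n$.

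\section{Piecewise-Linear First Price Auction}

We now match Theorem~\ref{thm:rand-lb} up to an additive constant. With $\ell$ and $\rho$ as in Eq.~\eqref{eq:rho}, put
\[
\kappa=\ell^2/n\in(0,1],\qquad \theta=1-\kappa,\qquad
g(r)=\frac{(r-\theta)_+}{\ell^2}+(2r-2\rho-1)_+ .
\]
Note that $\rho(1+\kappa)=\ell$ and $1/2\le\rho\le\ell$. The function $g$ is continuous and convex. It vanishes on $[0,\theta]$ and increases strictly to infinity afterwards. So for each bid vector $b\ne0$ there is a unique $p(b)>0$, which we call the \emph{level}, such that
\[
\sum_{i\in A}g\bigl(b_i/p(b)\bigr)=1 .
\]
The \emph{piecewise-linear FPA} selects bidder $i$ with probability $g(b_i/p(b))$ and charges the winner their bid. If $b=0$, nobody wins and we set $p(b)=0$. The same construction with $g(r)=r^\alpha$ gives the quasi-proportional FPA.

The first term of $g$ offers small winning probabilities at prices close to the level, which serves bidders with high values and small budgets. The second term lets a bidder far above the level take most of the query.

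The auction is admissible. If everyone bids $L$ in $I_L$, each bidder wins with probability $1/n$. A higher bid violates the budget, and a lower bid wins with probability at most $1/n$ because $g$ is nondecreasing.

\begin{theorem}\label{thm:rand-ub}
For all $n\ge2$ and $\lambda\in[1,\infty]$, every stable profile of the piecewise-linear FPA on a $\lambda$-bounded instance with hard budgets satisfies $\OPT\le(\rho+7)\LW$. In particular, for $\lambda=\infty$ the PoA is at most $\sqrt n/2+7$.
\end{theorem}

\begin{proof}
Fix a stable profile, and let $p_j$ be the expected level of query $j$. An argument like that for FPA would count liquid welfare twice, once as value and once as spend, and would give about $2\rho$. To avoid this, we isolate a part $K_i$ of each bidder's spend. These parts nearly pay for the levels, and the hard budget makes $K_i$ so small that it can be subtracted from $V_i$ at little cost.

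\begin{lemma}\label{lem:charge}
There are numbers $K_i$ with $0\le K_i\le\LW(i)$ and $\rho K_i\le B_i/\ell$ such that
\[
(\rho+1)\sum_{j\in Q}p_j\le\rho\sum_{i\in A}K_i+3\LW .
\]
\end{lemma}

\begin{proof}
Consider one query with realized bids $b\ne0$ and level $p$. Write $\pi_i(b)=y_i+z_i$, where
\[
y_i=\frac{(b_i/p-\theta)_+}{\ell^2},\qquad z_i=(2b_i/p-2\rho-1)_+,
\]
and define
\[
k_i=p\,\bigl((1+\kappa)y_i-\kappa/n\bigr)_+ .
\]
If $y_i=0$ then $k_i=0$. If $y_i>0$ then $b_i=p(\theta+\ell^2y_i)$, and so
\[
y_ib_i-p\bigl((1+\kappa)y_i-\kappa/n\bigr)=p\,\ell^2(y_i-1/n)^2\ge0 .
\]
In both cases,
\begin{equation}\label{eq:k}
k_i\le y_ib_i\qquad\text{and}\qquad \rho k_i\le\ell\,p\,y_i\le b_i/\ell .
\end{equation}
Since the winning probabilities sum to $1$ and $\kappa\le1$,
\[
p=\sum_ip\bigl((1+\kappa)(y_i+z_i)-\kappa/n\bigr)\le\sum_ik_i+2p\sum_iz_i .
\]
If $z_i>0$ then $b_i>(\rho+\frac12)p\ge\frac23(\rho+1)p$, where we used $\rho\ge1/2$. Multiplying the last display by $\rho+1$ and then using $k_i\le y_ib_i$, we get
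\begin{equation}\label{eq:level}
(\rho+1)p\le(\rho+1)\sum_ik_i+3\sum_iz_ib_i\le\rho\sum_ik_i+3\sum_i\pi_i(b)\,b_i .
\end{equation}
For $b=0$ we set $y_i=z_i=k_i=0$, and Eqs.~\eqref{eq:k} and~\eqref{eq:level} still hold.

Let $K_i$ be the expectation of the sum of $k_i$ over all queries. By Eq.~\eqref{eq:k}, $K_i\le\Spend(i)\le\LW(i)$. Next, $k_i$ is positive only on queries that $i$ wins with positive probability. By (Budget), the bids of $i$ on those queries almost surely sum to at most $B_i$, so Eq.~\eqref{eq:k} gives $\rho K_i\le B_i/\ell$. Finally, sum Eq.~\eqref{eq:level} over the queries, take expectations, and apply Eq.~\eqref{eq:spend}.
\end{proof}

The next lemma bounds the winning probability of a deviation in terms of the level before the deviation.

\begin{lemma}\label{lem:dev}
Suppose bidder $i$ changes their bid on query $j$ to a fixed $d>0$, and let $\bar x$ be the resulting probability of winning $j$. Then
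\[
d(1-\bar x)\le(\rho+1)\,p_j\qquad\text{and}\qquad d(1-\bar x)\le(\theta+\ell^2\bar x)\,p_j .
\]
\end{lemma}

\begin{proof}
Condition on the original bids $b$, with level $p$. Let $p'>0$ be the new level and $x=g(d/p')$ the new winning probability. We claim that $(1-x)p'\le p$. This is clear if $p'\le p$. If $p=0$, all other bids are zero and $x=1$. If $0<p<p'$, convexity and $g(0)=0$ give
\[
1-x=\sum_{i'\ne i}g(b_{i'}/p')\le\frac p{p'}\sum_{i'\ne i}g(b_{i'}/p)\le\frac p{p'},
\]
which proves the claim.

Each of the two terms of $g(d/p')$ is at most $x\le1$. The second term gives $d/p'\le\rho+1$, and the first gives $d/p'\le\theta+\ell^2x$. Together with the claim,
\[
d(1-x)\le(\rho+1)p\qquad\text{and}\qquad d(1-x)\le(\theta+\ell^2x)p .
\]
Taking expectations in the first inequality proves the first assertion. The second inequality says that $x\ge\varphi(p)$, where
\[
\varphi(p)=\frac{d-\theta p}{d+\ell^2p}=-\frac\theta{\ell^2}+\frac{d(1+\theta/\ell^2)}{d+\ell^2p}
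\]
is convex on $[0,\infty)$. By Jensen's inequality, $\bar x=\E[x]\ge\varphi(p_j)$, which is the second assertion.
\end{proof}

\begin{lemma}\label{lem:bidder}
For every bidder $i$, we have
\[
\OPT(i)\le\rho\bigl(\LW(i)-K_i\bigr)+4\LW(i)+(\rho+1)\sum_j\pi^*_{i,j}\,p_j .
\]
\end{lemma}

\begin{proof}
For $i\in A_B$ this follows from $\OPT(i)\le\LW(i)$ and $K_i\le\LW(i)$. So fix $i\in A_{\bB}$ and drop the index $i$. We have $K\le V=\LW(i)<B$. By Section~\ref{sec:basic}, it suffices to prove the following two inequalities for every basic bundle $(T,f,t)$:
\begin{align}
\sum_{j\in T}v_j&\le V+(\rho+1)\sum_{j\in T}p_j,\label{eq:T}\\
t\,v_f&\le\rho(V-K)+3V+(\rho+1)\,t\,p_f.\label{eq:f}
\end{align}
Bidding $v_j$ on each $j\in T$ and $0$ elsewhere is safe. By the first assertion of Lemma~\ref{lem:dev}, it earns at least $v_j-(\rho+1)p_j$ from each $j\in T$. Stability then gives Eq.~\eqref{eq:T}. For Eq.~\eqref{eq:f} there are two cases.

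\medskip\noindent\emph{Case 1: $v_f\le B$.}
Bidding $v_f$ on $f$ alone is safe, so in the same way $v_f\le V+(\rho+1)p_f$. Multiplying by $t\le1$ and using $K\le V$ gives Eq.~\eqref{eq:f}.

\medskip\noindent\emph{Case 2: $v_f>B$.}
Bidding $B$ on $f$ alone is safe, so it wins with probability $\bar x\le V/v_f$. The second assertion of Lemma~\ref{lem:dev} gives
\[
B(1-V/v_f)\le(\theta+\ell^2V/v_f)\,p_f .
\]
Put $a=V/B<1$. We have $\theta v_f/B\le\theta\ell$: either $\ell=\lambda$ and the instance is $\ell$-bounded, or $\ell=\sqrt n$ and $\theta=0$. Multiply the last display by $v_f/B$ and use $V\le av_f$ to obtain
\begin{equation}\label{eq:big}
v_f(1-a)\le\ell(\theta+\ell a)\,p_f .
\end{equation}
The numbers $\theta+\ell a$ and $1+\kappa-\ell a=(1+\kappa)(1-\rho a)$ sum to $2$, so their product is at most $1$. If $\rho a<1$, multiplying Eq.~\eqref{eq:big} by $1-\rho a$ therefore yields
\[
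v_f(1-a)(1-\rho a)\le\frac{\ell}{1+\kappa}\,p_f=\rho\,p_f .
\]
This also holds if $\rho a\ge1$, since the left side is then nonpositive. It follows that $v_f\le\rho p_f+(\rho+1)av_f$. Let $\omega=tv_f/B$, which is at most $1$ because the bundle is basic. Multiplying by $t$ gives
\begin{equation}\label{eq:omega}
t\,v_f\le\rho\,t\,p_f+(\rho+1)\,\omega V .
\end{equation}
It remains to subtract $K$. We have
\[
\rho\,\omega V=\rho\,\omega(V-K)+\omega\rho K
\le\rho(V-K)+\frac{t\,v_f}{\ell}
\le\rho(V-K)+t\,p_f+2V .
\]
The first inequality uses $K\le V$, $\omega\le1$ and $\rho K\le B/\ell$. The second is Eq.~\eqref{eq:omega} divided by $\ell$, together with $\rho\le\ell$ and $\ell\ge1$. Substituting this bound and $\omega V\le V$ into Eq.~\eqref{eq:omega} proves Eq.~\eqref{eq:f}.
\end{proof}

To finish the proof of Theorem~\ref{thm:rand-ub}, sum Lemma~\ref{lem:bidder} over all bidders, use $\sum_i\pi^*_{i,j}\le1$, and apply Lemma~\ref{lem:charge}:
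\[
\OPT\le(\rho+4)\LW-\rho\sum_{i\in A}K_i+(\rho+1)\sum_{j\in Q}p_j\le(\rho+7)\LW .\qedhere
\]
\end{proof}

\paragraph{Finite bid sets.}
The proof uses only those safe deviations in which each bid is $0$ or $\min\{v_{i,j},B_i\}$, and there are finitely many of them. Suppose each bidder chooses from a finite set of safe vectors that contains these. The resulting game has a mixed equilibrium on every instance, by Nash's theorem. On $\lambda$-bounded instances, each such equilibrium satisfies $\OPT\le(\rho+7)\LW$.

\section{Discussion}

The PoA of FPA rises from $2$ to $n$ as $\min\{n,1+\lambda\}$, and FPA is optimal among admissible deterministic auctions throughout this range. With hard budgets, the optimal PoA of admissible randomized auctions is $(1+o(1))\lambda+O(1)$ when $\lambda=o(\sqrt n)$, and it levels off at $\sqrt n/2+O(1)$ once $\lambda\ge\sqrt n$. For unrestricted values, the improvement from $n$ to $2$ in~\cite{LMZ} thus has two sources. Randomizing the allocation brings the PoA down to about $\sqrt n/2$. The rest comes from letting realized payments exceed budgets.

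Several questions remain. Our bounds for randomized auctions leave an additive gap of at most $7$. We do not prove that pure equilibria exist on every instance, for either auction. For coarse correlated equilibria of FPA, the bound $1+\lambda$ need not be tight when $\lambda>n-1$. Finally, the piecewise-linear FPA is tuned to $\lambda$, and we do not know whether a single auction is optimal up to an additive constant for all $\lambda$ at once.

\end{document}
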